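# WAVELET REGRESSION WITH STRONGLY MIXING DATA: HOW MANY ESTIMATES CAN CONVERGE UNIFORMLY?

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform consistency of a regression estimator rests on the simultaneous convergence of many sample averages. We determine how many bounded averages can converge simultaneously when the data are only strongly mixing. Suppose that the mixing coefficients of the whole sequence are at most $a_k$, where $a_k$ decreases to zero and $\inf a_{2k}/a_k>0$. Put $H(n)=\sum_{2\le 2^j\le n}\ln(1/a_{2^j})$. Then $K_n$ averages converge uniformly if $\limsup \ln K_n/H(n)<1$, and need not do so if this upper limit exceeds 1. For $a_k\asymp k^{-\tau}$ the critical number is $\exp\{(1+o(1))\tau(\ln n)^2/(2\ln 2)\}$. With no assumption on the speed of mixing, polynomial growth of $K_n$ is necessary and sufficient. If $a_k\asymp k^{-\tau}$ and $\ln K_n/H(n)\to\kappa\in(0,1)$, the minimax exponent for estimating $K_n$ bounded means is the exponent for one mean multiplied by $\sqrt{1-\kappa}$. The same law holds for $K_n$ Hölder regression functions when $\tau\ge2$, the response is bounded and the design densities are regular. It is attained by a wavelet estimator formed from block medians.

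**Key Words:** Wavelet, Strong Mixing, Uniform Law of Large Numbers, Minimax Rate, Complete Convergence in Probability.

## 1 Introduction

One sample is often used to estimate many quantities. Given observations $Z_1,\dots,Z_n$ and measurable functions $g_{n,1},\dots,g_{n,K_n}$ with values in $[0,1]$, put

$$\Delta_n=\max_{f\le K_n}\Big|\frac1n\sum_{i=1}^n\big(g_{n,f}(Z_i)-Eg_{n,f}(Z_i)\big)\Big|. \tag{1}$$

How fast may $K_n$ grow if $\Delta_n$ is to tend to zero?

Questions of this type lie behind uniform convergence in nonparametric regression. Xiong and Milliken (1996) studied the wavelet estimator of Antoniadis et al. (1994),

$$\hat r_n^m(\mathbf x)=\frac{\sum_{i=1}^nE_m(\mathbf x,\mathbf X_i)y_i}{\sum_{i=1}^nE_m(\mathbf x,\mathbf X_i)},$$

and proved that it converges uniformly and completely for uniformly mixing data. They covered a compact set with polynomially many balls, applied the exponential inequality of Collomb (1984) at each center, and added the probabilities. Their mixing coefficients may tend to zero at any speed, although the speed restricts the resolution $m$. Far more averages are involved when one response is regressed on each of many candidate regressors (Fan et al., 2011).

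The answer depends on the kind of dependence. If the data are uniformly mixing, or just absolutely regular, they can be coupled with independent data, and $\ln K_n=o(n)$ is enough at any speed of mixing. This is the argument of Nobel and Dembo (1993). Yu (1994) and Deb and Mukherjee (2024) give quantitative results under absolute regularity.

If the data are only strongly mixing, the usual method is to bound one tail probability and multiply by $K_n$ (Bosq, 1998; Hansen, 2008; Rio, 2017). For mixing coefficients of order $k^{-\tau}$, the Fuk–Nagaev inequality gives a tail of order $n^{-\tau}$, so this method reaches $K_n=o(n^\tau)$. Without a mixing rate it gives no growth at all. To our knowledge, the true limit has not been located.

We show that it is $\exp\{(1+o(1))H(n)\}$, for the rates described in the abstract. In particular, under strong mixing of order $k^{-\tau}$, the number of observations needed in the worst case to estimate $K$ bounded means to a small fixed accuracy is

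$$\exp\Big\{(1+o(1))\sqrt{(2\ln2/\tau)\ln K}\Big\}.$$

This is smaller than every power of $K$ and larger than every power of $\ln K$. Sample means attain it, and no estimator does better. Below the threshold we find the minimax exponents for means and for regression functions.

Section 2 describes the wavelet estimator. Section 3 proves a maximal inequality that takes the place of the union bound. The main results and the proofs of the upper bounds are in Section 4. The lower bounds are proved in Section 5.

## 2 Wavelet Kernels and Block Medians

Fix a dimension $d$ and a smoothness $s>0$. Let $G=[0,1]^d$ and $G_0=(-1,2)^d$. Throughout, $C$ is a constant that may change from line to line.

Let $\phi$ be a real, compactly supported, Lipschitz father wavelet on $R^d$, with projection kernel

$$E_m(\mathbf x,\mathbf u)=2^{md}\sum_{\mathbf k\in Z^d}\phi(2^m\mathbf x-\mathbf k)\phi(2^m\mathbf u-\mathbf k).$$

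We assume that the kernel reproduces polynomials of degree less than $s$. Tensor products of the scaling functions of Daubechies (1988) have these properties when their order is high enough. Compact support and the Lipschitz property give

$$|E_m(\mathbf x,\mathbf u)|\le C2^{md}\,1_{[|\mathbf x-\mathbf u|\le C2^{-m}]},\qquad |E_m(\mathbf x,\mathbf u)-E_m(\mathbf x',\mathbf u)|\le C2^{m(d+1)}|\mathbf x-\mathbf x'|. \tag{2}$$

If $g$ has Hölder norm of order $s$ at most $\Gamma$ on $G_0$, Taylor's formula gives, for large $m$,

$$\sup_{\mathbf x\in G}\Big|\int E_m(\mathbf x,\mathbf u)g(\mathbf u)\,d\mathbf u-g(\mathbf x)\Big|\le C\Gamma2^{-ms}. \tag{3}$$

**Definition 2.1**

Cut the sample into $N=\lfloor n/\ell\rfloor$ consecutive blocks of length $\ell$, ignoring the remainder. The *block median* of $n$ numbers is the lower median of their $N$ block averages. The *block median wavelet estimator* $\tilde r(\mathbf x)$ is the block median of the $E_m(\mathbf x,\mathbf X_i)y_i$ divided by the block median of the $E_m(\mathbf x,\mathbf X_i)$. It is set to zero if the denominator vanishes.

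With one block, $\tilde r=\hat r_n^m$. Medians of block averages go back to Nemirovsky and Yudin (1983). Lovas and Tukora (2026) study them for strongly mixing sequences, including kernel regression.

## 3 Strong Mixing and a Maximal Inequality

**Definition 3.1**

For two $\sigma$-fields, put $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|$. For a sequence $(Z_i)$ with values in any measurable space, put

$$\alpha(k)=\sup_t\alpha\big(\sigma(Z_i,i\le t),\ \sigma(Z_i,i\ge t+k)\big).$$

The sequence is *strongly mixing* if $\alpha(k)\to0$.

When $Z_i$ is a vector, $\alpha(k)$ refers to all its coordinates jointly. Stationarity is assumed only where stated.

**Definition 3.2**

A *rate* is a nonincreasing sequence $a_k\in(0,1]$ with $a_k\to0$ and $\inf_k a_{2k}/a_k>0$. For a rate, put

$$H(n)=\sum_{j\ge1:\ 2^j\le n}\ln(1/a_{2^j}).$$

The summands increase to infinity with bounded increments. Consequently,

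$$H(n)/\ln n\to\infty,\qquad \ln(1/a_n)=O(\ln n),\qquad \ln(1/a_n)=O\big(\sqrt{H(n)}\big). \tag{4}$$

For the last relation, note that if the last summand is $x$, then at least $x/C$ summands are as large as $x/2$. It follows that for large $n$ and $1\le t\le n$,

$$H(n)-H(t)\le C\big(1+\log_2(n/t)\big)\sqrt{H(n)}. \tag{5}$$

The main example is the *polynomial rate*, with $A,\tau>0$:

$$a_k=\min(1,Ak^{-\tau}),\qquad H(n)=\frac{\tau(\ln n)^2}{2\ln2}+O(\ln n). \tag{6}$$

We use the classical bound $|\mathrm{Cov}(\xi,\xi')|\le4\alpha(\sigma(\xi),\sigma(\xi'))$ for $|\xi|,|\xi'|\le1$. Two further known facts are proved next for completeness. The first is due, apart from its constant, to Dehling and Philipp (1982). Inequalities like the second can be found in Bosq (1998) and Rio (2017).

**Lemma 3.1**

If $U$ and $V$ take values in the Euclidean unit ball of $R^K$, then

$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le8\alpha(\sigma(U),\sigma(V)).$$

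Proof: By approximation, suppose that $U$ and $V$ take finitely many values. Put $c_{uv}=P(U=u,V=v)-P(U=u)P(V=v)$. Grothendieck's inequality, whose real constant is less than 2 (Krivine, 1979), states that

$$\Big|\sum c_{uv}\langle u,v\rangle\Big|\le2\max_{s_u,t_v=\pm1}\sum c_{uv}s_ut_v.$$

Each sum on the right is the covariance of two random signs, so it is at most $4\alpha(\sigma(U),\sigma(V))$. ∎

**Lemma 3.2**

Let $\xi_i\in[-1,1]$ be a centered function of $Z_i$, and let $\bar\xi=N^{-1}\sum_{i=1}^N\xi_i$. For every integer $k\ge1$ and every $\epsilon>0$,

$$P(|\bar\xi|>\epsilon)\le2e^{-\epsilon^2N/(8k)}+8\alpha(k)/\epsilon, \tag{7}$$

$$E|\bar\xi|\le6N^{-1/2}\Big(1+\sum_{1\le t<k}\alpha(t)\Big)^{1/2}+4\alpha(k). \tag{8}$$

Proof: Let $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$, trivial for $i\le0$. The covariance bound gives $E|E(\xi_j|\mathcal F_i)|\le4\alpha(j-i)$ for $i<j$. Put $\zeta_i=\xi_i-E(\xi_i|\mathcal F_{i-k})$. Then $E|\bar\xi-\bar\zeta|\le4\alpha(k)$.

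Along each residue class modulo $k$, the $\zeta_i$ are martingale differences with conditional range at most 2. Hoeffding's lemma and Hölder's inequality give $E\exp(t\sum\zeta_i)\le\exp(kNt^2/2)$. Chernoff's bound for $\bar\zeta$ and Markov's inequality for $\bar\xi-\bar\zeta$, both at level $\epsilon/2$, prove (7).

Moreover, $E\zeta_i^2\le1$. We have $|E\zeta_i\zeta_j|\le16\alpha(j-i)$ for $0<j-i<k$, and $E\zeta_i\zeta_j=0$ for $j-i\ge k$. This proves (8). ∎

The next inequality is the main tool. A union bound uses the smallness of the mixing coefficient once. Here it is used at every level of a tree, and the gains multiply.

Consider a complete binary tree with leaves at level 0 and root at level $J$. The children of a node $v$ are $v0$ and $v1$.

**Theorem 3.1**

Let each node $v$ carry a $\sigma$-field $\mathcal F_v$, containing those of its children, and an $\mathcal F_v$-measurable vector $w_v\in[0,1]^K$. Let $\lambda_1,\dots,\lambda_J\ge0$. Suppose that for every node $v$ at level $j\ge1$ and every $f\le K$,

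(a) $w_{v,f}\le(w_{v0,f}+w_{v1,f})/2$;

(b) $\alpha(\mathcal F_{v0},\mathcal F_{v1})\le e^{-\lambda_j}$;

(c) $P(w_{v0,f}>0)\le e^{-\lambda_j}$ and $P(w_{v1,f}>0)\le e^{-\lambda_j}$.

Then for every $p>0$ with $p\ge4\max_j\lambda_j$,

$$E\max_{f\le K}w_{\mathrm{root},f}\le\frac Jp+\exp\Big\{\frac1p\Big(\ln K+3J-\sum_{j=1}^J\lambda_j+\frac1p\sum_{j=1}^J\lambda_j^2\Big)\Big\}.$$

Proof: We first show that for $x,y\ge0$ and $0\le\lambda\le p/4$,

$$\Big(\frac{x+y}2\Big)^p\le e^{-\lambda}(x^p+y^p)+e^{\lambda^2/p}(xy)^{p/2}. \tag{9}$$

Let $x\ge y$ and $c=(x+y)/2$. We may assume $c^p>e^{-\lambda}x^p$. Then $z=x/c-1$ satisfies $0\le z\le e^{\lambda/p}-1\le1.2\lambda/p\le0.3$. Hence $xy=c^2(1-z^2)\ge c^2e^{-2\lambda^2/p^2}$, which gives (9).

Put $T_0=K$ and $T_j=11e^{-\lambda_j+\lambda_j^2/p}T_{j-1}$. We construct $\mathcal F_v$-measurable vectors $u_v$ such that, at level $j$ and for every outcome,

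$$0\le u_{v,f}\le w_{v,f},\qquad\sum_fu_{v,f}^p\le T_j. \tag{10}$$

At a leaf, take $u_v=w_v$. At level $j\ge1$, put

$$u'_{v,f}=\min\Big(w_{v,f},\frac{u_{v0,f}+u_{v1,f}}2\Big),\qquad\Phi_v=\sum_f(u'_{v,f})^p,\qquad u_v=\min\big(1,(T_j/\Phi_v)^{1/p}\big)u'_v,$$

with $u_v=0$ if $\Phi_v=0$. Then (10) holds. It remains to show that the rescaling costs little.

The vectors $U=T_{j-1}^{-1/2}(u_{v0,f}^{p/2})_f$ and $V=T_{j-1}^{-1/2}(u_{v1,f}^{p/2})_f$ lie in the Euclidean unit ball. By (c), (10) and the Cauchy–Schwarz inequality, $(EU_f)^2\le e^{-\lambda_j}EU_f^2$. Thus $|EU|^2\le e^{-\lambda_j}$, and likewise $|EV|^2\le e^{-\lambda_j}$. Lemma 3.1 and (b) give $E\langle U,V\rangle\le9e^{-\lambda_j}$. By (9),

$$E\Phi_v\le2e^{-\lambda_j}T_{j-1}+9e^{-\lambda_j+\lambda_j^2/p}T_{j-1}\le T_j.$$

Let $D_v=\max_f(w_{v,f}-u_{v,f})$. By (a), $w_{v,f}-u'_{v,f}\le(D_{v0}+D_{v1})/2$. Since $u'_{v,f}\le1$,

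$$u'_{v,f}-u_{v,f}\le\frac1p\ln^+\frac{\Phi_v}{T_j}\le\frac{\Phi_v}{pT_j}.$$

Therefore $ED_v\le(ED_{v0}+ED_{v1})/2+1/p$, and $ED_{\mathrm{root}}\le J/p$. Finally, $\max_fw_{\mathrm{root},f}\le D_{\mathrm{root}}+T_J^{1/p}$ and $11<e^3$. ∎

Remark: Passing from $\ell_p$ to Hilbert space by the power $p/2$ is the Mazur map, which Matoušek (1997) used in a related way for expander graphs. Induction over dyadic scales is familiar from moment bounds under $\rho$-mixing (Shao, 1995).

## 4 Uniform Consistency and Rates of Convergence

We state the results first, then prove a lemma on block averages, and deduce the upper bounds from it. A sequence $Y_n$ converges *completely* to zero if $\sum_nP(|Y_n|>\epsilon)<\infty$ for every $\epsilon>0$.

**Theorem 4.1**

Let $(a_k)$ be a rate, and let $\Delta_n$ be as in (1).

(a) Suppose that $\limsup\ln K_n/H(n)<1$. Then $\Delta_n\to0$ in probability for every sequence with $\alpha(k)\le a_k$ and all functions $g_{n,f}$ with values in $[0,1]$. The convergence is complete if $a_k=O(k^{-\tau})$ for some $\tau>1$.

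(b) Suppose that $\limsup\ln K_n/H(n)>1$. Then there are a stationary sequence with $\alpha(k)\le a_k$ and indicator functions $g_{n,f}$ such that $\limsup P(\Delta_n\ge3/8)=1$.

**Corollary 4.1**

The convergence $\Delta_n\to0$ in probability holds for all strongly mixing sequences and all $[0,1]$-valued functions $g_{n,f}$ if and only if $\ln K_n=O(\ln n)$.

The next theorem concerns arbitrary estimators. Put $\omega=\min\{1/2,\ \tau/(1+\tau)\}$.

**Theorem 4.2**

Let $(a_k)$ be the polynomial rate (6), and suppose that $\ln K_n/H(n)\to\kappa$. Let $\mathcal M_n$ be the class of stationary sequences in $[0,1]^{K_n}$ with $\alpha(k)\le a_k$. Write $\mu=EZ_1$.

(a) If $0\le\kappa<1$ and $0<\beta<\omega\sqrt{1-\kappa}$, the coordinatewise block median $\tilde\mu$, with a suitable block length, satisfies

$$\sup_{\mathcal M_n}P\big(\|\tilde\mu-\mu\|_\infty>n^{-\beta}\big)=O\big(n^{-\tau}(\ln n)^{4\tau}\big).$$

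(b) If $0<\kappa<1$ and $\beta>\omega\sqrt{1-\kappa}$, every estimator $\hat\mu$ based on $Z_1,\dots,Z_n$ satisfies

$$\sup_{\mathcal M_n}P\big(\|\hat\mu-\mu\|_\infty>n^{-\beta}\big)\to1.$$

(c) If $\kappa>1$, the conclusion of (b) holds with $1/6$ in place of $n^{-\beta}$.

For regression, let $Z_i=(y_i,\mathbf X_{i,1},\dots,\mathbf X_{i,K_n})$ with $\mathbf X_{i,f}\in R^d$, and let $r_f(\mathbf x)=E(y_i|\mathbf X_{i,f}=\mathbf x)$. Fix $0<\gamma\le3^{-d}$ and $\Gamma\ge1$. Let $\mathcal R_n$ be the class defined by the following conditions, imposed for every $f\le K_n$.

(C1) $(Z_i)$ is stationary and $\alpha(k)\le a_k$, where $(a_k)$ is the polynomial rate (6) with $\tau\ge2$.

(C2) $|y_i|\le1$.

(C3) $\mathbf X_{i,f}$ has a density $h_f$ with $h_f\ge\gamma$ on $G$. For $i\ne j$, the pair $(\mathbf X_{i,f},\mathbf X_{j,f})$ has a density bounded by $\Gamma$.

(C4) The functions $h_f$ and $r_fh_f$ have Hölder norm of order $s$ at most $\Gamma$ on $G_0$.

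Under these conditions a single kernel average obeys the usual bias and variance bounds for independent data. The factor $\sqrt{1-\kappa}$ below is therefore the price of simultaneous estimation.

**Theorem 4.3**

Suppose that $\ln K_n/H(n)\to\kappa\in[0,1)$, and put

$$\beta^*=\frac{s}{2s+d}\sqrt{1-\kappa}.$$

(a) If $0<\beta<\beta^*$, the block median wavelet estimators, with suitable $\ell$ and $m$, satisfy

$$\sup_{\mathcal R_n}P\Big(\max_{f\le K_n}\sup_{\mathbf x\in G}|\tilde r_f(\mathbf x)-r_f(\mathbf x)|>n^{-\beta}\Big)=O\big(n^{-\tau}(\ln n)^{4\tau}\big).$$

In particular, they converge completely, uniformly in $f$ and $\mathbf x\in G$.

(b) If $\kappa>0$ and $\beta>\beta^*$, then for any estimators in place of the $\tilde r_f$, this supremum of probabilities tends to 1.

All the upper bounds follow from one lemma. Its pattern of gaps is the Cantor-type blocking of Merlevède, Peligrad and Rio (2009).

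**Lemma 4.1**

Let $(a_k)$ be a rate and let $\epsilon,\delta\in(0,1)$. The following holds for all $n$ beyond a bound depending only on the rate, $\epsilon$ and $\delta$. Suppose that $\alpha(k)\le a_k$, $1\le\ell\le n$, and

$$\ln K\le H(n)-H(\ell)-\delta H(n). \tag{11}$$

For $i\le N=\lfloor n/\ell\rfloor$ and $f\le K$, let $\xi_{i,f}\in[-1,1]$ be a centered function of the $i$-th block of length $\ell$. Then, with $L=\log_2n$,

$$P\Big(\max_{f\le K}\Big|\frac1N\sum_{i=1}^N\xi_{i,f}\Big|>\epsilon\Big)\le\frac{45}\epsilon\,a_{\lceil n/L^4\rceil}.$$

Proof: Write $H=H(n)$ and $\theta=\epsilon/5$. By (11), $H-H(\ell)\ge\delta H$. Then (4) and (5) give $\log_2(n/\ell)\ge\sqrt L$ for large $n$. Thus $N$ eventually exceeds any fixed power of $L$.

Form $R=\lfloor L^3\rfloor$ consecutive groups of $M=\lfloor N/R\rfloor$ blocks each. For large $n$, we have $M\ell\ge n/L^4$, and at most a fraction $\theta$ of the blocks is left over. Let $Y_1,\dots,Y_R$ be the maxima over $f$ of the absolute group averages. We claim that

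$$EY_t\le3\theta,\qquad t=1,\dots,R. \tag{12}$$

Fix one group. Choose the integer $J$ with $L^4\le2^{-J}M<2L^4$, so that $1\le J\le L$. Put

$$\eta=\theta/(2L),\qquad n_J=M,\qquad n_{j-1}=\lfloor(1-\eta)n_j/2\rfloor.$$

As long as $\eta n_j\ge2$, we have $n_{j-1}\ge(1-2\eta)n_j/2$. Since $(1-2\eta)^J\ge1/2$, downward induction gives, for large $n$,

$$n_j\ge2^{j-1}L^4\quad(0\le j\le J),\qquad 2^j\le\eta n_j\le n_j-2n_{j-1}\le2\eta n_j\quad(1\le j\le J).$$

Take the group as the root of a tree. A node at level $j$ is an interval of $n_j$ blocks, and its children consist of its first and its last $n_{j-1}$ blocks. Let $\mathcal F_v$ be generated by the observations in $v$. Let $\bar\xi_{v,f}$ be the average of the $\xi_{i,f}$ over $v$, and put

$$w_{v,f}=\big(|\bar\xi_{v,f}|-\theta-2\eta j\big)^+.$$

The gap between the children occupies at most a fraction $2\eta$ of $v$. Hence condition (a) of Theorem 3.1 holds. The gap contains at least $2^j$ blocks, so $\alpha(\mathcal F_{v0},\mathcal F_{v1})\le a_{2^j\ell}$.

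Apply (7) to the sequence of blocks in either child, with $k=2^j+1$. The probability that a given coordinate of the child's vector is positive is at most

$$2e^{-\theta^2L^4/64}+8a_{2^j\ell}/\theta\le9a_{2^j\ell}/\theta.$$

Here we used $2^j\ell\le n$ and $a_n\ge n^{-C}$. Conditions (b) and (c) therefore hold with

$$\lambda_j=\ln^+\frac{\theta}{9a_{2^j\ell}}.$$

Since $2^J\ell\ge n/(2L^8)$, relations (4) and (5) give

$$\sum_{j=1}^J\lambda_j\ge H(2^J\ell)-H(\ell)-O(L)=H-H(\ell)-o(H),\qquad\max_j\lambda_j=O(\sqrt H).$$

Take $p=\sqrt{LH}$, so that $\max_j\lambda_j/p\to0$. By (11), for large $n$,

$$\ln K+3J-\sum\lambda_j+p^{-1}\sum\lambda_j^2\le-\delta H/2.$$

Theorem 3.1 now yields

$$E\max_fw_{\mathrm{root},f}\le\sqrt{L/H}+\exp\big(-\tfrac\delta2\sqrt{H/L}\big)\to0.$$

Since $\theta+2\eta J\le2\theta$, this proves (12).

The maximum in the lemma is at most $\theta+R^{-1}\sum Y_t$. If it exceeds $5\theta$, then $R^{-1}\sum(Y_t-EY_t)>\theta$. Apply (7) to the sequence of groups, with $k=2$. The probability of this event is at most

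$$2e^{-\theta^2R/16}+8a_{M\ell}/\theta\le9a_{\lceil n/L^4\rceil}/\theta.$$

This is the stated bound. ∎

**Proof of Theorem 4.1(a)**

Apply Lemma 4.1 with $\ell=1$. Its bound tends to zero, and is summable when $a_k=O(k^{-\tau})$ with $\tau>1$. ∎

**Proof of Theorem 4.2(a)**

Choose $b$ with $\beta/\omega<b<\sqrt{1-\kappa}$, and let $\ell=\lceil n^b\rceil$. By (6), $H(\ell)/H(n)\to b^2$. Hence (11) holds for large $n$ with $\delta=(1-b^2-\kappa)/2$.

By (8) with $k=\lceil\ell^{1/(1+\tau)}\rceil$, each block average has mean absolute error at most $e_\ell=C\ell^{-\omega}\sqrt{\ln\ell}$. Call a block *bad for $f$* if its error in coordinate $f$ exceeds $8e_\ell$. This has probability at most $1/8$.

Apply Lemma 4.1 to the centered indicators of these events, with $\epsilon=1/4$. Outside an event of probability $O(n^{-\tau}(\ln n)^{4\tau})$, at most $3N/8$ blocks are bad for each $f$. Every median then has error at most $8e_\ell=o(n^{-\beta})$. ∎

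**Proof of Theorem 4.3(a)**

Choose $b$ with $\beta(2s+d)/s<b<\sqrt{1-\kappa}$. Let $\ell=\lceil n^b\rceil$ and $2^m\asymp\ell^{1/(2s+d)}$.

Fix $f$ and $\mathbf x\in G$, and consider either of the sequences $E_m(\mathbf x,\mathbf X_{i,f})y_i$ and $E_m(\mathbf x,\mathbf X_{i,f})$. By (2), (C2) and (C4), each term has variance at most $C2^{md}$. The covariance at lag $k\ge1$ is bounded by $C$, because of (C3). It is also bounded by $C2^{2md}k^{-2}$, because of (C1). The variance of a block average is therefore at most

$$\frac C\ell\Big(2^{md}+\sum_{k\ge1}\min(1,2^{2md}k^{-2})\Big)\le\frac{C2^{md}}\ell\le C\ell^{-2s/(2s+d)}.$$

Take a grid of mesh $n^{-3}$ in $G$. There are $K'=2K_n(n^3+1)^d$ choices of sequence, index and grid point, and $\ln K'/H(n)\to\kappa$. Repeat the preceding argument with bad blocks. Outside an event of the stated probability, all $K'$ block medians are within $C\ell^{-s/(2s+d)}$ of the expectations of the corresponding averages.

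By (2), the medians and these expectations are Lipschitz in $\mathbf x$ with constant $C2^{m(d+1)}\le Cn^2$. The bound therefore extends to all of $G$. By (3), the numerator and denominator of $\tilde r_f$ are uniformly within $C\ell^{-s/(2s+d)}$ of $r_fh_f$ and $h_f$. Since $h_f\ge\gamma$ and $|r_f|\le1$, the error of the ratio is $O(\ell^{-s/(2s+d)})=o(n^{-\beta})$. ∎

## 5 Optimality

We construct coordinates that occasionally imitate a different distribution for a long time. The probabilities of the imitations decrease with their length just fast enough to preserve mixing. Among many coordinates, some will imitate throughout the sample.

Let $\rho(\mathcal A,\mathcal B)$ be the supremum of the correlations between square integrable variables measurable with respect to $\mathcal A$ and $\mathcal B$. Then $\alpha\le\rho$. If the $\sigma$-fields $\mathcal A_f\vee\mathcal B_f$, $f=1,2,\dots$, are independent, the theorem of Csáki and Fischer states that

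$$\rho\Big(\bigvee_f\mathcal A_f,\bigvee_f\mathcal B_f\Big)=\sup_f\rho(\mathcal A_f,\mathcal B_f). \tag{13}$$

This identity is a standard tool for constructing mixing sequences; see Bradley (2005).

**Lemma 5.1**

Let $(a_k)$ be a rate, $0<\eta<1$ and $1\le\ell\le n$. Let $(W_t)$ be i.i.d. Let $Q_0(w,\cdot)$ and $Q_1(w,\cdot)$ be probability kernels such that the chi-square divergence $\chi(w)$ of $Q_1(w,\cdot)$ from $Q_0(w,\cdot)$ satisfies $E\chi(W_t)\le1/\ell$.

There is a stationary random set of *covered* integers, independent of $W=(W_t)$, with the following properties.

(a) Each integer is covered with probability at most $1/4$.

(b) All of $1,\dots,n$ are covered with a probability $q$ satisfying

$$\ln(1/q)\le(1+\eta)\big(H(n)-H(\ell)\big)+C\ln(2n),$$

where $C$ depends only on the rate and $\eta$.

(c) Given $W$ and the covered set, draw the $U_t$ independently, from $Q_1(W_t,\cdot)$ if $t$ is covered and from $Q_0(W_t,\cdot)$ otherwise. For each $k\ge1$, the maximal correlation between $(U_t)_{t\le0}$ and $(U_t)_{t\ge k}$, conditionally on $W$, is bounded by a function of $W$ with expectation at most $a_k$.

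Proof: Let $i=\lfloor\log_2\ell\rfloor$, let $J$ be the least integer with $2^J\ge2n$, and let $c_0=1/200$. Put

$$M_j=(1+\eta)\ln(1/a_{2^j})+C_0.$$

Choose $C_0\ge1$, depending only on the rate and $\eta$, so large that for all $j$,

$$M_j\le M_{j+1}\le2M_j,\qquad M_je^{-M_j}\le c_0a_{2^{j+1}}. \tag{14}$$

This is possible because $\inf a_{2k}/a_k>0$ and $xe^{-x}\le C_\eta e^{-x/(1+\eta)}$.

Let $\Lambda$ be continuous and piecewise linear on $[0,2^J]$, with $\Lambda(0)=0$. Its slope is $2^{-i}M_{i+1}$ on $[0,2^i]$, and $2^{1-j}M_j$ on $[2^{j-1},2^j]$ for $i<j\le J$. By (14), $\Lambda$ is increasing and concave. Define

$$\pi_x=c_0a_{2^J}2^{-J}e^{-\Lambda(x)}\quad(1\le x\le2^J),\qquad\pi_x=0\quad(x>2^J),\qquad\nu(T)=\pi_T-\pi_{T+1}.$$

Declare each interval of $T$ consecutive integers *active* with probability $\nu(T)$, independently over all intervals. An integer is covered if it lies in an active interval. The probability of this is at most

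$$\sigma=\sum_TT\nu(T)=\sum_x\pi_x\le c_0a_{2^J},$$

which proves (a). The interval $[1,2^J]$ is active with probability $\pi_{2^J}$, and $\Lambda(2^J)=M_{i+1}+\sum_{j=i+1}^JM_j$. Together with (4), this proves (b).

To prove (c), condition on $W$ throughout. If $k\ge2^J$, no active interval meets both half-lines, so the past and the future are independent. Suppose that $k<2^J$. Then $\sigma\le c_0a_k$.

Let $S$ be the largest number of nonpositive integers in an active interval containing 0. Let $S'$ be the largest number of integers $\ge k$ in an active interval containing $k$. Each is zero if there is no such interval. All other intervals that affect the past or the future lie in $(-\infty,-1]$ or in $[k+1,\infty)$. Thus, given $(S,S')$, the past and the future of $U$ are independent, with laws depending only on $S$ and on $S'$ respectively.

The activation probabilities of the intervals that begin at $1-x$ and contain 0 add up to $\pi_x$. Independence of the intervals therefore gives, for $x,y\ge1$,

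$$P(S=0)\ge\tfrac12,\qquad\tfrac12\pi_x\le P(S=x)\le\pi_x,$$

$$P(S=x,S'=y)\le\nu(x+y+k-1)+\pi_x\pi_y.$$

The last two terms correspond to one common interval and to two distinct intervals. The marginal bounds also hold for $S'$.

Let $F$ and $F'$ be centered functions of the past and of the future, with variance 1. Put

$$u(x)=E(F|S=x)-E(F|S=0),\qquad v(y)=E(F'|S'=y)-E(F'|S'=0).$$

Since $E(F^2|S=0)\le2$, we have $Eu(S)^2\le3$. Hence $\sum\pi_xu(x)^2\le6$ and $\sum\pi_x|u(x)|\le\sqrt{6\sigma}$. The same bounds hold for $v$. It follows that

$$|EFF'|=|\mathrm{Cov}(u(S),v(S'))|\le12\sigma+\sum_{x,y\ge1}\nu(x+y+k-1)|u(x)v(y)|. \tag{15}$$

We split the sum according to $T=x+y+k-1$.

*Long intervals.* Suppose that $2^{i+1}\le T\le2^J$, and let $2^j\le T<2^{j+1}$. If $j<J$, the function $\Lambda(T)-\Lambda(T/2)$ is affine on $[2^j,2^{j+1}]$, with end values $M_j$ and $M_{j+1}$. If $j=J$, its value is $M_J$. Since $x+y\le T$, concavity gives

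$$\tfrac12\big(\Lambda(x)+\Lambda(y)\big)\le\Lambda(T/2)\le\Lambda(T)-M_j,\qquad\text{so}\qquad\pi_T\le e^{-M_j}\sqrt{\pi_x\pi_y}.$$

For $T<2^J$, relation (14) and $k\le2^{j+1}$ imply

$$\nu(T)\le2^{-j}M_{j+1}\pi_T\le\frac{4M_j}T\pi_T\le4c_0a_k\frac{\sqrt{\pi_x\pi_y}}{x+y}.$$

Hilbert's inequality gives $\sum_{x,y\ge1}|b_xb'_y|/(x+y)\le4\|b\|_2\|b'\|_2$. These terms therefore contribute at most $96c_0a_k$ to (15).

For $T=2^J$, we have $\nu(T)\le c_0a_k\sqrt{\pi_x\pi_y}$, and $x+y$ is fixed. By the Cauchy–Schwarz inequality, these terms contribute at most $6c_0a_k$.

*Short intervals.* Suppose that $T<2^{i+1}$, and put

$$R_-=\prod_{-2^{i+1}<t\le0}(1+\chi(W_t)),\qquad R_+=\prod_{k\le t<k+2^{i+1}}(1+\chi(W_t)).$$

The active intervals inside $(-\infty,-1]$ are independent of $S$. Given these intervals, the laws of the past under $S=x$ and under $S=0$ are product measures. They differ only at some times in $(-x,0]$, where $Q_1$ replaces $Q_0$. The likelihood ratio thus has second moment at most $R_-$.

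The Cauchy–Schwarz inequality gives $|u(x)|\le\sqrt{2R_-}$, and similarly $|v(y)|\le\sqrt{2R_+}$. At most $T$ pairs $(x,y)$ correspond to a given $T$. The short intervals therefore contribute at most $2\sigma\sqrt{R_-R_+}$.

Altogether, $|EFF'|\le c_0a_k(114+2\sqrt{R_-R_+})$. Since $ER_\pm\le(1+1/\ell)^{2\ell}\le e^2$, this bound has expectation at most $129c_0a_k\le a_k$. ∎

**Lemma 5.2**

In the setting of Lemma 5.1, let $Z_t=(W_t,U_{t,1},\dots,U_{t,K})$, where the $K$ coordinates are conditionally independent given $W$. Under $P_0$, each is a copy of $U$ with its own covered set. Under $P_f$, $1\le f\le K$, coordinate $f$ is instead covered at all times.

All these sequences are stationary and satisfy $\alpha(k)\le a_k$. Every estimator $\hat f$ based on $Z_1,\dots,Z_n$ satisfies

$$\min_{1\le f\le K}P_f(\hat f=f)\le\frac1{Kq}. \tag{16}$$

Proof: Stationarity is clear. Let $B$ and $B'$ be events determined by the times $t\le0$ and $t\ge k$ respectively. Given $W$, an always covered coordinate is independent over time. Hence (13) and Lemma 5.1(c) give $E|\mathrm{Cov}(1_B,1_{B'}|W)|\le a_k$. Also, $P(B|W)$ and $P(B'|W)$ are independent, because they depend on disjoint sets of the $W_t$. Thus $\alpha(k)\le a_k$.

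Under $P_f$, the law of the sample is its law under $P_0$ conditioned on coordinate $f$ being covered at $1,\dots,n$. Therefore $P_f(\hat f=f)\le P_0(\hat f=f)/q$. Summing over $f$ proves (16). ∎

**Proof of Theorem 4.1(b)**

Choose $\eta\in(0,1)$ such that $\ln K_n\ge(1+2\eta)H(n)$ along a subsequence. In Lemma 5.1, take $\ell=1$ and $W$ constant. Let $Q_0$ be Bernoulli$(1/2)$ and let $Q_1$ be the point mass at 1, so that $\chi=1$.

For each $n$ and $f$, take an independent copy $(U_{t,n,f})_t$ of the resulting process. The sequence $Z_t=(U_{t,n,f})_{n,f}$ is stationary. By (13), its maximal correlation at lag $k$, and hence $\alpha(k)$, is at most $a_k$.

Put $g_{n,f}(Z_t)=U_{t,n,f}$. Its expectation is at most $5/8$. With probability at least $1-(1-q)^{K_n}$, one of the $K_n$ sample averages equals 1. Along the subsequence, $K_nq\to\infty$ by Lemma 5.1(b) and (4). ∎

**Proof of Corollary 4.1**

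If $\alpha(k)\to0$, then $a_k=k^{-1}\max_{t\le k}\max(1,t\alpha(t))$ is a rate that dominates $\alpha(k)$. Sufficiency follows from (4) and Theorem 4.1(a).

Conversely, suppose that $\ln K_n/\ln n$ is unbounded. Choose $n_j\ge2$ with $n_{j+1}\ge2n_j$ and $\ln K_{n_j}\ge2j\log_2n_j$. Put $n_0=0$ and $a_k=e^{-j}$ for $n_{j-1}<k\le n_j$. This is a rate, and $H(n_j)\le j\log_2n_j$. Theorem 4.1(b) applies. ∎

**Proof of Theorem 4.2(b) and (c)**

Suppose that under each $P_f$ the parameter of coordinate $f$ exceeds all the others by at least $g$. An estimator with maximum error less than $g/2$ then identifies $f$ through its largest coordinate. By (16), under some $P_f$ this has probability at most $1/(K_nq)$.

For (b), choose $b\in(\sqrt{1-\kappa},1)$ with $\omega b<\beta$, and choose $\eta$ with $(1+\eta)(1-b^2)<\kappa$. Let $\ell=\lceil n^b\rceil$. Then $K_nq\to\infty$. It suffices to produce a gap $g$ of order $\ell^{-\omega}$.

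If $\tau\ge1$, take $W$ constant, $Q_0$ Bernoulli$(1/2)$ and $Q_1$ Bernoulli$((1+\ell^{-1/2})/2)$. Then $\chi=1/\ell$. By Lemma 5.1(a), the gap between the means is at least $\frac38\ell^{-1/2}$. For any $\tau>0$, the same construction with $\ell=1$ and $1+\eta<\kappa$ proves (c).

If $\tau<1$, apply the two lemmas with sample size $2n$ and rate $(ca_k)$, where $c>0$ is small. This changes the bound on $\ln(1/q)$ by only $O(\ln n)$. Let $W_t$ be Bernoulli$(1/\ell)$. When $W_t=0$, let both kernels be the point mass at 0. When $W_t=1$, let $Q_0$ be Bernoulli$(1/2)$ and let $Q_1$ be the point mass at 1. Then $E\chi(W_t)=1/\ell$.

Put $D=\lfloor c\ell^{1/(1+\tau)}\rfloor$. Define $Z'_t=(U_{t',f})_{f\le K_n}$, where $t'$ is the last time in $(t-D,t]$ with $W_{t'}=1$. Put $Z'_t=0$ if there is no such time. The sequence $Z'$ is stationary. We check its mixing coefficients.

For $k\ge2D$, the coefficient at lag $k$ is at most $ca_{\lceil k/2\rceil}$. For $k<2D$, the future $(Z'_t)_{t\ge k}$ agrees with a function of $(Z_t)_{t\ge k}$ unless $W_t=1$ somewhere in $(k-D,k)$. The coefficient is then at most

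$$ca_k+D/\ell\le ca_k+c^{1+\tau}(k/2)^{-\tau}.$$

Both bounds are at most $a_k$ when $c$ is small, so $Z'\in\mathcal M_n$.

The gap between the means of $Z'$ is at least $\frac38\cdot D/(2\ell)$, which has order $\ell^{-\tau/(1+\tau)}$. Finally, $Z'_1,\dots,Z'_n$ are functions of at most $2n$ consecutive $Z_t$, so (16) applies. ∎

**Proof of Theorem 4.3(b)**

Choose $b\in(\sqrt{1-\kappa},1)$ with $bs/(2s+d)<\beta$. Take $\eta$ and $\ell$ as in the preceding proof, so that $K_nq\to\infty$.

Let $\psi$ be smooth and supported in $(-1/2,1/2)^d$, with $|\psi|\le1$, $\psi(0)=1$ and $\int\psi=0$. Let $\mathbf x_0$ be the center of $G$, and put

$$z=\ell^{-1/(2s+d)},\qquad B(\mathbf x)=cz^s\psi\big((\mathbf x-\mathbf x_0)/z\big).$$

For a small fixed $c\in(0,1)$, the Hölder norm of $B$ is at most 1.

Let $W_t=y_t$ be independent fair signs. Let $Q_0(y,\cdot)$ be uniform on $G_0$, and let $Q_1(y,\cdot)$ have density $3^{-d}(1+yB(\mathbf x))$ on $G_0$. Then $\chi=3^{-d}\int B^2\le1/\ell$. Put $\mathbf X_{t,f}=U_{t,f}$ in Lemma 5.2.

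Every regressor is uniform on $G_0$, and the pair densities are at most $4\cdot3^{-2d}\le1$. Under $P_f$, we have $r_f=B$. Every other regression function is $B$ times the probability that a given time is covered. Thus (C1)–(C4) hold.

By Lemma 5.1(a), the gap at $\mathbf x_0$ is at least $\frac34c\ell^{-s/(2s+d)}$, which exceeds $2n^{-\beta}$ for large $n$. The conclusion follows from (16), as before. ∎

## 6 Conclusions

Uniform mixing and strong mixing differ greatly when many quantities are estimated at once. Under uniform mixing, $e^{o(n)}$ bounded averages converge together. Under strong mixing at a rate in the sense of Definition 3.2, each doubling of the sample multiplies the admissible number by about the reciprocal of the mixing bound at that scale. This always accommodates polynomially many bounded averages. At a polynomial rate, using a fraction $\kappa\in(0,1)$ of $H(n)$ has the same effect on the minimax exponents as reducing the sample size to $n^{\sqrt{1-\kappa}}$.

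Several points remain open. Theorem 4.1 does not decide the boundary case $\limsup\ln K_n/H(n)=1$. Theorems 4.2 and 4.3 determine exponents, and leave factors $n^{o(1)}$ undetermined. The regression theorem assumes a bounded response and $\tau\ge2$. Its upper bound is for the block median estimator, with $\ell$ and $m$ chosen from $\kappa$ and $s$, and is not asserted for the one-block estimator $\hat r_n^m$.

## 7 References

Antoniadis, A., Grégoire, G. and McKeague, I. W. (1994) Wavelet methods for curve estimation. *J. Amer. Statist. Assoc.*, 89, 1340–1353.

Bosq, D. (1998) *Nonparametric Statistics for Stochastic Processes*, 2nd ed. Springer.

Bradley, R. C. (2005) Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys*, 2, 107–144.

Collomb, G. (1984) Propriétés de convergence presque complète du prédicteur à noyau. *Z. Wahrsch. Verw. Gebiete*, 66, 441–460.

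Daubechies, I. (1988) Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.*, 41, 909–996.

Deb, N. and Mukherjee, D. (2024) Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

Dehling, H. and Philipp, W. (1982) Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.*, 10, 689–701.

Fan, J., Feng, Y. and Song, R. (2011) Nonparametric independence screening in sparse ultra-high-dimensional additive models. *J. Amer. Statist. Assoc.*, 106, 544–557.

Hansen, B. E. (2008) Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory*, 24, 726–748.

Krivine, J.-L. (1979) Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 31, 16–30.

Lovas, A. and Tukora, M. (2026) Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974.

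Matoušek, J. (1997) On embedding expanders into $\ell_p$ spaces. *Israel J. Math.*, 102, 189–197.

Merlevède, F., Peligrad, M. and Rio, E. (2009) Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V*, IMS Collections 5, 273–292.

Nemirovsky, A. S. and Yudin, D. B. (1983) *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nobel, A. and Dembo, A. (1993) A note on uniform laws of averages for dependent processes. *Statist. Probab. Lett.*, 17, 169–172.

Rio, E. (2017) *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

Shao, Q.-M. (1995) Maximal inequalities for partial sums of ρ-mixing sequences. *Ann. Probab.*, 23, 948–965.

Xiong, C. and Milliken, G. A. (1996) Wavelet nonparametric regression with dependent data. *Conference on Applied Statistics in Agriculture*. doi:10.4148/2475-7772.1326.

Yu, B. (1994) Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 22, 94–116.
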